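# Paying for the Slack, Not the Dimension — Approximate Correlation-aware Label Privacy for Subgaussian Statistics and Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlation-aware label local differential privacy (CLLDP) hides a user's label from an adversary who knows how labels and attributes are correlated. We ask whether it escapes the curse of dimensionality of local differential privacy (LDP). Assume that each class-conditional distribution is at most $e^{\Delta}$ times a public reference distribution, and allow a failure probability $\delta>0$. Our main theorem is that every statistic that is subgaussian under the references can be reported without bias, with its variance proxy multiplied by $O(\Delta\ln(1/\delta)/\epsilon^2)$ in any dimension. This factor is optimal for non-interactive protocols in an explicit parameter range. Under a common product reference, $O((\Delta\ln\frac1\delta)^r\ln t)$ users suffice for all $r$-way marginals of $t$ attributes, when $r$, $\epsilon$, the accuracy and the alphabets are fixed. With $\delta=0$, binary data and uniform references, protocols with one report per user need $\Omega(\min\{t^r,e^{2\Delta}\})$ users. Hence pure and approximate privacy are exponentially far apart, in contrast to LDP. For uniform references we also prove that a nearly exact bound on the conditional probabilities makes every finite model learnable from logarithmically many users. Finally, for binary data with uniform attributes and small enough $\delta$, LDP simulates any such $n$-user protocol with $(20n)^{O(t/\Delta)}$ users when $4\le\Delta\le t$.

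**Index Terms**—Local differential privacy; Label privacy; High-dimensional estimation; Hypercontractivity.

## 1 Introduction

Training examples collected from individuals often have many attributes and one sensitive label. LDP [2] protects the whole example without a trusted collector, but it scales poorly. Finding which of $t$ attributes predicts the label takes $\Omega(t)$ users under LDP [3], [4], whereas $O(\ln t)$ raw examples suffice. Label differential privacy (LabelDP) [5], [6] restores the logarithmic rate by sending the attributes in the clear. Those attributes may then reveal the label.

Xue et al. [1] introduced CLLDP to obtain both accuracy and real label privacy. The entire report must hide the label, and the mechanism may rely on a public bound $\omega$ on the conditional probabilities of the attributes. Their protocols gain accuracy from this bound, but they still pay for the dimension. For instance, their Naïve Bayes protocol divides the users into $t$ groups. This leaves a basic question open: **can a bound on the correlations remove the dependence on the number of attributes?**

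We show that it can. The deciding quantity is the *slack* $\Delta$, the logarithm of the factor by which a conditional distribution may exceed a public reference. For the uniform reference on a domain $\mathcal X$, it equals $\ln(\omega|\mathcal X|)$.

**Example 1.** *A record holds $t$ binary markers and a diagnosis. The diagnosis fixes about $\ln^2t$ markers at positions unknown to the collector, and the other markers are uniform. So $\Delta=\ln^2t$ is a valid slack, although LabelDP exposes the diagnosis to anyone who knows the positions. At this slack and constant $\epsilon$, estimating the Naïve Bayes tables to a small constant error takes $\Omega(t)$ users in the worst case, both under LDP and under CLLDP with $\delta=0$. With the negligible failure probability $\delta=e^{-\ln^2t}$, it takes $O(\ln^5t)$ users.*

Our mechanism first replaces the statistic by a random vector that has the right conditional mean and whose law is dominated by a Gaussian. It then adds noise. Hypercontractivity shows that the noise needed depends on the domination factor alone.

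TABLE 1. Users needed for all $r$-way marginals (binary data, uniform references, one report per user, $r\le\Delta\le t$; $r$, $\epsilon$ and a small error are fixed)

| Privacy model | Upper bound | Lower bound |
|---|---|---|
| LDP | $O(t^r\ln t)$ | $\Omega(t^r)$ |
| CLLDP, $\delta=0$ | $O(\min\{t^r,e^{2\Delta}\}\ln t)$ | $\Omega(\min\{t^r,e^{2\Delta}\})$ |
| CLLDP, $0<\delta\le\epsilon^2\Delta^{-r}/e$ | $O((\Delta\ln\frac1\delta)^r\ln t)$ | $\Omega(\Delta^r)$ |

Our contributions are as follows.

- For arbitrary references, we estimate the mean of any subgaussian statistic in every norm at once, with sample overhead $O(\Delta\ln(1/\delta)/\epsilon^2)$ over the non-private subgaussian bound (Theorem 1). For general references the mechanism is not claimed to be efficient.
- For a common product reference, we give a linear-time, one-round mechanism for low-order marginals and shallow decision trees (Theorem 2).
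- For uniform references, we show that a variant of the $k$ heads response of [1] learns any model of $N$ distributions with a number of users logarithmic in $N$, provided each is supported on $O(1/\omega)$ records (Theorem 3).
- For binary data, uniform references and one report per user, we prove the lower bounds of Table 1, a tight non-interactive bound for $r=1$ in a stated range, and an exponential gap between $\delta=0$ and $\delta>0$ (Theorems 4 and 5). If also the attributes are uniform and $\delta$ is small, the advantage over LDP is at most a power $O(t/\Delta)$ (Theorem 6).

Sec. 2 collects the tools and Sec. 3 defines the model. Sec. 4 proves the main theorem. Sec. 5 and Sec. 6 treat learning tasks, and Sec. 7 proves the lower bounds. Sec. 8 discusses related work and Sec. 9 concludes.

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $\epsilon$-LDP if $\Pr\{\mathcal M(z)\in E\}\le e^\epsilon\Pr\{\mathcal M(z')\in E\}$ for all records $z,z'$ and all events $E$. Local LabelDP requires this only when $z$ and $z'$ have the same attributes.

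We write TV for total variation distance, KL for relative entropy and $C$ for universal constants. Constants in $O_r$ and $\Omega_r$ depend only on $r$.

### 2.2 Gaussian Comparison and Hypercontractivity

We rely on two known results. The first strengthens Talagrand's comparison theorem.

**Fact 1** (van Handel [8, Theorem 1.1 and Corollary 1.2]). *There is a universal constant $c_0$ with the following property. Let $W\in\mathbb R^d$ be centered, with $\Pr\{|\langle u,W\rangle|>\zeta\}\le2e^{-\zeta^2/2}$ for all unit vectors $u$ and all $\zeta\ge0$. Then $W$ can be coupled with $G\sim N(0,I_d)$ so that $W=c_0\mathbb E[G\mid W]$. In particular, $\mathbb E\|W\|\le c_0\mathbb E\|G\|$ for every norm.*

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ or the uniform measure on $\{\pm1\}^d$, and let $\rho\in[0,1]$. In the first case, *$\rho$-noise* maps $v$ to $\rho v+\sqrt{1-\rho^2}\,G'$ for a fresh standard Gaussian $G'$. In the second, it keeps each bit with probability $(1+\rho)/2$ and flips it otherwise. An input with density $p$ relative to $\gamma$ gives an output with density $T_\rho p$.

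**Fact 2** (Bonami, Nelson; see [9]). *For all $q\ge0$, $\|T_\rho p\|_{L^{1+q}(\gamma)}\le\|p\|_{L^{1+\rho^2q}(\gamma)}$.*

## 3 Label Privacy Model

### 3.1 Problem Formulation

Each of $n$ users holds a record $z=(x,l)$, drawn independently from an unknown distribution $P$. The attribute vector $x$ lies in a finite set $\mathcal X$, and the label $l$ takes one of $L\ge2$ values. Each user sends one report. In a *protocol*, the collector may choose each user's mechanism from public randomness and the earlier reports. The protocol is *non-interactive* if this choice ignores the earlier reports.

### 3.2 Adversarial Belief and Slack

**Definition 1** (Source). *Fix a public reference distribution $\nu_l$ on $\mathcal X$ for each label, and a slack $\Delta\ge1$. A source for $l$ is a distribution $S$ with $S(x)\le e^\Delta\nu_l(x)$ for all $x$. The distribution $P$ is admissible if each of its conditionals $P(\cdot\mid l)$ is a source for $l$.*

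With uniform references, admissibility says that $\Pr\{x\mid l\}\le\omega=e^\Delta/|\mathcal X|$. This is the adversarial belief of [1] for the full attribute set and a single reported value. We use this form because it does not depend on the mechanism.

### 3.3 Approximate CLLDP

Let $\mathcal M(S,l)$ denote the law of $\mathcal M(x,l)$ when $x\sim S$.

**Definition 2** (CLLDP). *A mechanism is $(\epsilon,\delta)$-CLLDP if, for all labels $l\ne l'$, all sources $S$ for $l$ and $S'$ for $l'$, and all events $E$,*
$$\mathcal M(S,l)(E)\le e^\epsilon\,\mathcal M(S',l')(E)+\delta .$$
*A protocol is $(\epsilon,\delta)$-CLLDP if every mechanism that it can assign is.*

The case $\delta=0$ is the leakage bound of [1], and we call it *pure*. The adversary may know $P$ exactly. Throughout, $0<\epsilon\le1$ and $\delta\le1/e$. When $\delta>0$ we put $q=\ln(1/\delta)\ge1$.

## 4 Perturbation Protocol under CLLDP

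We begin with a basic solution whose cost is exponential in the slack, and then reduce the cost to linear.

### 4.1 Basic Solution

**Lemma 1.** *Suppose that, for every label and source, the output of $\mathcal M_0$ has a density $h$ relative to a fixed distribution $\mu$, with $\mathbb E_\mu(h-\Lambda)_+\le\delta'$. Let $w=\epsilon/(\Lambda+1)$. The mechanism that runs $\mathcal M_0$ with probability $w$, and otherwise samples from $\mu$, is $(\epsilon,w\delta')$-CLLDP.*

*Proof.* Every output density lies between $1-w$ and $1-w+w\Lambda+w(h-\Lambda)_+$. Since $1-w\ge\Lambda/(\Lambda+1)$, we have $1-w+w\Lambda\le(1+\epsilon)(1-w)$. Integrating over an event gives the claim. □

The basic solution takes $\mathcal M_0$ to be the identity, with $\mu(x,l)=\nu_l(x)/L$ and $\Lambda=Le^\Delta$. It is pure, and for uniform references it has the form of $k$ heads response with $k=1$. It multiplies the signal by $w$, so it estimates bounded statistics with sample overhead $O(L^2e^{2\Delta}/\epsilon^2)$.

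### 4.2 Gaussian Coupling Response

**Definition 3.** *A statistic $\phi(x,l)\in\mathbb R^d$ is $\sigma$-subgaussian if, for every label $l$, unit vector $u$ and $\zeta\ge0$,*
$$\Pr_{x\sim\nu_l}\{|\langle u,\phi(x,l)\rangle|>\sigma\zeta\}\le2e^{-\zeta^2/2}.$$

The statistic need not be centered, and its coordinates may be dependent. Adding Gaussian noise does not give a dimension-free guarantee here. Suppose $\phi=0$ under one label and $\phi$ is uniform on $\{\pm1\}^d$ under another. The squared length of the noisy vector reveals the label unless the noise variance per coordinate is $\Omega(\sqrt d)$.

We remove such differences of shape before adding noise. Let $x\sim\nu_l$ and let $b$ be a uniform sign. Then $W=b\phi(x,l)/\sigma$ satisfies the hypothesis of Fact 1. Fix one coupling $(W,G)$ for each label. These couplings depend only on public information.

**Algorithm 1** Gaussian coupling response

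*Input:* a record $(x,l)$, with parameters $\rho=(2\Delta q)^{-1/2}$ and $w=\epsilon/9$.

1. Draw a uniform sign $b$.
2. Draw $G$ from the coupling for $l$, conditioned on $W=b\phi(x,l)/\sigma$.
3. With probability $w$, obtain $V$ by applying $\rho$-noise to $bG$. Otherwise draw $V\sim N(0,I_d)$.
4. Report $\tilde\phi=c_0\sigma V/(w\rho)$.

**Lemma 2.** *Let $p\le e^A$ be a probability density relative to $\gamma$, where $A\ge1$, and let $\rho^2=1/(Aq)$. Then $\mathbb E_\gamma(T_\rho p-8)_+\le e\delta$.*

*Proof.* We have $\mathbb E_\gamma p^{1+1/A}\le e\,\mathbb E_\gamma p=e$. Fact 2 gives $\|T_\rho p\|_{1+q}\le\|p\|_{1+1/A}\le e$. Hence
$$\mathbb E_\gamma(T_\rho p-8)_+\le8^{-q}\,\mathbb E_\gamma(T_\rho p)^{1+q}\le e^{-2q}e^{1+q}=e\delta.\qquad\square$$

**Theorem 1.** *For any references, any $\sigma$-subgaussian statistic and $\delta>0$, Algorithm 1 is $(\epsilon,\delta)$-CLLDP and satisfies $\mathbb E[\tilde\phi\mid x,l]=\phi(x,l)$. Under every admissible $P$, each unit projection of $\tilde\phi$ has subgaussian norm at most $C\sigma\sqrt{\Delta q}/\epsilon$. For every norm on $\mathbb R^d$, the average $\hat\phi$ of $n$ reports satisfies*
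$$\mathbb E\|\hat\phi-\mathbb E_P\phi\|\le\frac{C\sigma}{\epsilon}\sqrt{\frac{\Delta\ln(1/\delta)}{n}}\;\mathbb E\|N(0,I_d)\|.\tag{1}$$

*Proof.* We first prove privacy. If $x\sim\nu_l$, then $G$ is standard Gaussian, so
$$\Pr\{bG\in E\}\le\Pr\{G\in E\}+\Pr\{-G\in E\}=2\gamma(E).$$
Steps 1 and 2 form a fixed kernel applied to $x$. Under any source, $bG$ therefore has density at most $2e^\Delta\le e^{2\Delta}$ relative to $\gamma$. Apply Lemma 2 with $A=2\Delta$, and then Lemma 1 with $\mu=\gamma$ and $\Lambda=8$. The failure probability is at most $e\delta/9\le\delta$.

The coupling gives $c_0\sigma\mathbb E[bG\mid x,l]=\phi(x,l)$. Step 3 multiplies this conditional mean by $w\rho$. So the report is unbiased.

Now let $P$ be admissible, let $u$ be a unit vector and put $Y=\langle u,bG\rangle$. The density bound gives $\mathbb Ee^{Y^2/4}\le\sqrt2e^{2\Delta}$. Since $\rho^2\le1/(2\Delta)\le1$, Jensen's inequality yields
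$$\mathbb Ee^{(\rho Y)^2/4}\le(\sqrt2e^{2\Delta})^{\rho^2}\le\sqrt2e .$$
Thus $\rho Y$, and hence $\langle u,V\rangle$, has subgaussian norm at most $C$. This proves the claim on projections. The same bound holds for the projections of $n^{-1/2}\sum_i(V_i-\mathbb EV_i)$, because the summands are independent [10]. Applying Fact 1 to this vector, divided by a constant, gives (1). □

Without privacy, the empirical mean of $\sigma$-subgaussian data obeys (1) with the factor $\sqrt{\Delta q}/\epsilon$ removed. So the price of privacy involves neither $d$ nor $L$. The theorem also supports iterative training.

**Corollary 1.** *Let $\mathcal X\subset\mathbb R^d$ with $d\ge2$, and let $\phi(x,l)=x$ be $\sigma$-subgaussian. Let the loss $\ell(\langle\theta,x\rangle,l)$ be convex and 1-Lipschitz in its first argument. For $\delta>0$, some $(\epsilon,\delta)$-CLLDP protocol has expected excess risk $O(\sigma\epsilon^{-1}\sqrt{\Delta q/n}\,\ln d)$ over $\|\theta\|_1\le1$, for every admissible $P$.*

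*Proof.* At each $\theta$, a subgradient is $x$ times a number in $[-1,1]$, so it is $\sigma$-subgaussian. A fresh user reports it by Algorithm 1. The report is unbiased, and its subgaussian coordinates give $\mathbb E\|\tilde\phi\|_\infty^2\le M^2:=C\sigma^2\Delta q\ln d/\epsilon^2$. With such subgradients, $n$ steps of stochastic mirror descent on the $\ell_1$ ball have expected excess risk $O(M\sqrt{\ln d/n})$ [11]. □

### 4.3 The Parameter Setting

A cost linear in $\Delta$ tolerates very rough knowledge of the correlations.

**A list of candidates.** Suppose $P(\cdot\mid l)$ is at most $e^{\Delta_0}$ times one of $N$ known distributions, and $\phi$ is $\sigma$-subgaussian under each. Their average is a reference with slack $\Delta_0+\ln N$, and it satisfies Definition 3.

**A model of the attributes alone.** Suppose the attribute marginal is at most $e^{\Delta_0}\nu$ and every label has probability at least $\pi$. Then $\nu$ is a reference with slack $\Delta_0+\ln(1/\pi)$, however the label depends on the attributes.

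**An underestimated slack.** Algorithm 1 depends on $\Delta$ and $q$ only through their product. If the true slack is $\Delta'\in[\Delta,\Delta q]$, the same mechanism is $(\epsilon,\delta^{\Delta/\Delta'})$-CLLDP.

## 5 Naïve Bayes and Decision Trees under CLLDP

Let $x=(x_1,\dots,x_t)$, where each attribute has at most $m$ values. Assume that all labels share a product reference $\nu^1\times\dots\times\nu^t$, such as the uniform one. A *cell of order $r$* fixes the label and at most $r$ attributes. Naïve Bayes is built from the cells of order 1. Here an explicit mechanism replaces the coupling and also handles higher orders.

### 5.1 Perturbation and Aggregation

Write $x_0=l$ and let $\nu^0$ be uniform on the labels. Set $\rho=(\Delta q)^{-1/2}$ and $w=\epsilon/17$. The user draws an independent uniform sign $\xi_{c,v}$ for each $c\in\{0,\dots,t\}$ and each value $v$ of $x_c$. She then draws independent signs $b_c$ with means
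$$\tfrac12\Big(\xi_{c,x_c}-\sum_v\nu^c(v)\,\xi_{c,v}\Big).$$
With probability $w$, she sets $o_0=b_0$ and obtains $(o_1,\dots,o_t)$ by applying $\rho$-noise to $(b_1,\dots,b_t)$. Otherwise she draws $o$ uniformly. She reports $(\xi,o)$.

Consider the cell $\{x_c=v_c\text{ for all }c\in s\}$, where $0\in s$. Put $\rho_0=1$ and $\rho_c=\rho$ for $c\ge1$. The collector averages the following quantity over users:
$$\frac1w\left[\prod_{c\in s}\Big(\nu^c(v_c)+\frac{2\xi_{c,v_c}o_c}{\rho_c}\Big)-(1-w)\prod_{c\in s}\nu^c(v_c)\right].\tag{2}$$

### 5.2 Privacy and Utility Analysis

**Theorem 2.** *For a common product reference and $\delta>0$, this non-interactive protocol is $(\epsilon,\delta)$-CLLDP. With probability $0.9$ it estimates all cells of order $r$ within $\alpha$, using*
$$n=O_r\!\left(\frac{(\Delta\ln(1/\delta))^r\,\ln(tmL)}{\epsilon^2\alpha^2}\right)\tag{3}$$
*users.*

*Proof.* Fix $\xi$ and the label. Under the reference, $b_1,\dots,b_t$ are independent and uniform. Under a source, they therefore have a density $p\le e^\Delta$. The bit $b_0$ is independent of them and has density at most 2. So in the first branch the report has density $h\le2T_\rho p$ relative to the uniform distribution. Lemma 2 gives $\mathbb E(h-16)_+\le2e\delta$. Lemma 1 with $\Lambda=16$ proves privacy.

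Next fix the record. In the first branch, the factors of the first product in (2) are independent. Each has mean $\nu^c(v_c)+\mathbf 1[x_c=v_c]-\nu^c(v_c)=\mathbf 1[x_c=v_c]$. In the second branch, that product has mean $\prod_{c\in s}\nu^c(v_c)$. Hence (2) is an unbiased estimate of the indicator of the cell. It is bounded by $(3^{r+1}\rho^{-r}+1)/w$ in absolute value. Hoeffding's inequality and a union bound over at most $L(tm+1)^r$ cells give (3). □

**Corollary 2.** *With the same bound (3) on $n$, the collector finds, with probability $0.9$, a decision tree whose error is within $\alpha$ of the best tree of depth $r$ with tests of the form $x_c=v$.*

*Proof.* Such a tree has at most $2^r$ leaves. By inclusion–exclusion, the probability of reaching a leaf with its label is a signed sum of at most $2^r$ cells. Estimate all cells within $\alpha/(2\cdot4^r)$ and select the tree with the highest estimated accuracy. □

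## 6 Arbitrary Models under CLLDP

Now let the references be uniform. A small $\omega$ is useful even when the slack is large, provided that $\omega$ is close to the true probabilities.

Put $B=Le^\Delta=L|\mathcal X|\omega$ and $k=\lceil240Bq/\epsilon^2\rceil$. Each user reports her record and $k-1$ independent uniform records, in random order. This is $k$ heads response with replacement, also known as the tupling mechanism [12]. For small $\omega$, our $k$ lies between the two values selected by the pure analysis in [1].

**Theorem 3.** *For $\delta>0$, this mechanism is $(\epsilon,\delta)$-CLLDP. Let $\mathcal P$ be any set of $N\ge2$ admissible distributions, each supported on at most $\kappa/\omega$ records. If $P\in\mathcal P$, maximum likelihood recovers $P$ within total variation $\alpha$, with probability $0.9$, from*
$$n=O\!\left(\frac{\kappa\ln(1/\delta)\ln N}{\epsilon^2\alpha^2}\right)$$
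*reports.*

*Proof.* Suppose the record has density $p\le B$ relative to the uniform distribution. Then the report $(z_1,\dots,z_k)$ has density $R=\frac1k\sum_ip(z_i)$ relative to the law $\mu$ of $k$ uniform records. Chernoff's bound gives
$$\mu\{|R-1|>\epsilon/4\}\le2e^{-k\epsilon^2/(48B)}\le2e^{-5q}.$$
Also $\mathbb E_\mu R^2\le1+B/k\le2$. For two such densities, $R\le e^\epsilon R'$ outside a set of $\mu$-measure at most $4e^{-5q}$. By Cauchy–Schwarz, the integral of $R$ over that set is at most $\sqrt8e^{-5q/2}\le\delta$. This proves privacy.

Let $P,P'\in\mathcal P$ have densities $p,p'$, with $\mathrm{TV}(P,P')\ge\alpha$. Put $f=p-p'$ and $v=\mathbb E_\mu(R-R')^2=\mathbb Ef^2/k$. Both $f$ and $p+p'-2$ are centered under the uniform distribution, so
$$\mathbb E_\mu[(R-R')^2(R+R')]=2v+k^{-2}\,\mathbb E[f^2(p+p'-2)]\le4v .$$
By Cauchy–Schwarz,
$$H:=1-\mathbb E_\mu\sqrt{RR'}\ \ge\ \frac14\,\mathbb E_\mu\frac{(R-R')^2}{R+R'}\ \ge\ \frac14\cdot\frac{v^2}{4v}=\frac v{16}.$$
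The difference $P-P'$ is supported on at most $2\kappa/\omega$ records. Hence $\sum_z(P(z)-P'(z))^2\ge2\alpha^2\omega/\kappa$, which means $\mathbb Ef^2\ge2\alpha^2B/\kappa$. Therefore $H=\Omega(\epsilon^2\alpha^2/(\kappa q))$.

Apply Markov's inequality to the square root of the likelihood ratio. Under $P$, the likelihood of $P'$ reaches that of $P$ with probability at most $(1-H)^n$. A union bound over $P'$ completes the proof. □

The bound depends on neither the domain size nor the slack. It concerns the number of users only, since reports and computation may be very long.

## 7 Lower Bounds

In this section, attributes lie in $\{\pm1\}^t$, labels lie in $\{\pm1\}$, and the references are uniform. Let $U$ be the uniform distribution on records. Norms and inner products of functions of a record are taken under $U$.

For a mechanism $\mathcal M$, let $\mu$ be its output law under $U$. Let $g_o(z)$ be the density of $\mathcal M(z)$ relative to $\mu$ at the output $o$. Thus $g_o$ is the posterior density of a uniform record given $o$.

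**Lemma 3.** *If $\mathcal M$ is $(\epsilon,\delta)$-CLLDP, then for every source $S$ and label $l$, the density $h$ of $\mathcal M(S,l)$ relative to $\mu$ satisfies*
$$\mathbb E_\mu(h-e^{2\epsilon})_+\le4\delta,\qquad\mathbb E_\mu(|h-1|-7\epsilon)_+\le8\delta.\tag{4}$$
*If $\delta=0$, then for almost every $o$,*
$$g_o-1=g_o'+g_o'',\qquad\|g_o'\|_\infty\le7\epsilon,\qquad\|g_o''\|_1\le28\epsilon e^{-\Delta}.\tag{5}$$

*Proof.* Two sources with the same label can be compared through the other label. So any two of the laws $\mathcal M(S,l)$ satisfy the privacy inequality with parameters $(2\epsilon,4\delta)$. Since $\mu$ is a mixture of such laws, $\mathbb E_\mu(h-e^{2\epsilon})_+$ and $\mathbb E_\mu(e^{-2\epsilon}-h)_+$ are both at most $4\delta$. As $|e^{\pm2\epsilon}-1|\le7\epsilon$, this gives (4).

Let $\delta=0$. The sources form a polytope. So for almost every $o$ and both labels, $f=g_o(\cdot,l)-1$ has mean in $[-7\epsilon,7\epsilon]$ under every source. The set $F=\{f>7\epsilon\}$ has uniform measure below $e^{-\Delta}$, since otherwise the uniform distribution on $F$ would be a source. The uniform distribution on $F^c$ is then a source, so $f$ has mean at least $-7\epsilon$ on $F^c$.

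Consider the source with density $e^\Delta$ on $F$ and constant density on $F^c$. It shows that $e^\Delta\mathbb E[f\mathbf 1_F]\le14\epsilon$. The same argument applies to $-f$. Take $g_o''$ to be the restriction of $g_o-1$ to the set where its absolute value exceeds $7\epsilon$. □

### 7.1 Marginal Estimation

**Theorem 4.** *Let $t\ge2r$ and $\alpha\le2^{-r-4}$. Suppose that an $(\epsilon,\delta)$-CLLDP protocol estimates all cells of order $r$ within $\alpha$, with probability $0.9$, for every admissible $P$. Then $n=\Omega_r(\Gamma/(\epsilon^2\alpha^2))$, and $n=\Omega_r(\Gamma\ln t/(\epsilon^2\alpha^2))$ if the protocol is non-interactive, in each of the following cases:*

- *(a) $\Gamma=\min\{t^r,e^{2\Delta}\}$, if $\delta=0$.*
- *(b) $\Gamma=\min\{\Delta,t\}^r$, if $\Delta\ge r$ and $\delta\le\epsilon^2/\Gamma$.*
- *(c) $\Gamma=\Delta\ln(1/\delta)$, if $r=1$, $e^{-\Delta}\le\delta\le\epsilon^6/t^3$ and $\Gamma\le\epsilon t$.*

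*Proof.* For a set $s$ of $r$ attributes, let $\chi_s(z)=l\prod_{c\in s}x_c$. Put $a=2^{r+3}\alpha\le1/2$ and $P^s=(1+a\chi_s)U$. These distributions are admissible. The mean of $\chi_s$ is a signed sum of $2^{r+1}$ cells. So the protocol estimates all these means within $a/4$, and it identifies which of $U$ and the $P^s$ generated the data.

Under $P^s$, a report has density $1+a\hat g_o(s)$ relative to $\mu$, where $\hat g_o(s)=\langle g_o,\chi_s\rangle\in[-1,1]$. The KL divergence between this law and $\mu$ is at most $a^2\mathbb E_\mu\hat g_o(s)^2$ in either direction. Suppose that every CLLDP mechanism satisfies
$$\lambda:=\operatorname{avg}_s\mathbb E_\mu\hat g_o(s)^2\le\lambda_0 .$$
By the chain rule along the transcript under $U$, the KL divergence of that transcript from the one under $P^s$ is at most $na^2\lambda_0$ on average over $s$. Pinsker's inequality forces $na^2\lambda_0=\Omega(1)$. For a non-interactive protocol, the reverse divergence obeys the same bound, and Fano's inequality gives $na^2\lambda_0=\Omega(\ln t)$. It remains to prove that $\lambda=O_r(\epsilon^2/\Gamma)$ in each case.

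**Case (a).** By (5) and Parseval's identity, $\lambda\le98\epsilon^2/\binom tr+2(28\epsilon e^{-\Delta})^2$.

**Case (b).** Fix a set $J$ of $D=\min\{t,\lfloor\Delta\rfloor\}$ attributes. Let $h_o$ be the conditional expectation of $g_o$ given $x_J$ and $l$. Fixing $x_J$ defines a source, because $2^D\le e^\Delta$. By (4), we can write $h_o-1=h_o'+h_o''$ with $\|h_o'\|_\infty\le7\epsilon$ and $\mathbb E_\mu\|h_o''\|_1\le8\delta$. For $s\subseteq J$, using $|\hat g_o(s)|\le1$, we get
$$\hat g_o(s)^2\le2\langle h_o',\chi_s\rangle^2+2\|h_o''\|_1 .$$
Apply Parseval's identity and average over $J$. This gives $\lambda\le98\epsilon^2/\binom Dr+16\delta$.

**Case (c).** Draw a uniform record and its report $o$. Put $\tilde x=lx$ and $v_o=\mathbb E[\tilde x\mid o]$. Then $\lambda=\mathbb E_\mu|v_o|^2/t$, where $|\cdot|$ is the Euclidean norm. Introduce a noisy hint
$$Y=\beta\tilde x+N(0,I_t),\qquad\beta^2=\Delta/(4t).$$
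Given $Y$ and $l$, the density of $\tilde x$ relative to the uniform distribution is $e^{\beta\langle Y,\tilde x\rangle}/\prod_c\cosh(\beta Y_c)$. The exponent $\beta\langle Y,\tilde x\rangle$ has law $N(\Delta/4,\Delta/4)$. So this density exceeds $e^\Delta$ with probability at most $e^{-\Delta}\le\delta$. Cutting it at $e^\Delta$ and redistributing the excess turns the conditional law into a source, at an average cost of at most $\delta$ in total variation. By (4), every event $E$ satisfies
$$\Pr\{(Y,o)\in E\}\le e^{2\epsilon}\Pr\{(Y',o)\in E\}+5\delta,\tag{6}$$
where $Y'$ is a copy of $Y$ that is independent of $o$.

Let $\bar\Phi$ and $\varphi$ be the standard normal tail and density. Put $y=\sqrt q$ and $\eta=\varphi(y)/\bar\Phi(y)\in[y,2y]$. Define $\tau=13\epsilon/(y\beta)$ and
$$F=\{o:|v_o|>\tau\},\qquad u_o=v_o/|v_o|,\qquad E=\{o\in F,\ \langle Y,u_o\rangle\ge y\}.$$
For $|\zeta|\le\beta\sqrt t$, we claim that
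$$\bar\Phi(y)(1+\eta\zeta)\le\bar\Phi(y-\zeta)\le\bar\Phi(y)e^{\eta\zeta}.\tag{7}$$
The upper bound is log-concavity of $\bar\Phi$. For $\zeta\le y$, the lower bound follows from convexity. For $\zeta>y$, the middle term exceeds $1/2$. The left side is then at most $\varphi(y)(1+\sqrt t/2)\le1/2$, because $\Delta\le t$, $\varphi(y)=\sqrt{\delta/(2\pi)}$ and $\delta\le t^{-3}$.

Apply the lower bound in (7) with $\zeta=\beta\langle u_o,\tilde x\rangle$, whose mean given $o$ is $\beta|v_o|$. This yields
$$\Pr\{(Y,o)\in E\}\ge\mu(F)\bar\Phi(y)(1+13\epsilon).$$
For $Y'$, the sign vector is uniform given $o$. The upper bound in (7) yields
$$\Pr\{(Y',o)\in E\}\le\mu(F)\bar\Phi(y)e^{\eta^2\beta^2/2}\le\mu(F)\bar\Phi(y)e^{\epsilon/2},$$
where we used $\Delta q\le\epsilon t$. Since $e^{5\epsilon/2}\le1+12\epsilon$, (6) gives $\mu(F)\le5\delta/(\epsilon\bar\Phi(y))\le26\sqrt{q\delta}/\epsilon$. Finally, $|v_o|^2\le t$, so
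$$\lambda\le\frac{\tau^2}t+\mu(F)\le\frac{676\epsilon^2}{\Delta q}+\frac{26\epsilon^2}t=O\Big(\frac{\epsilon^2}{\Delta q}\Big).\qquad\square$$

In the range of case (c), the non-interactive cost of the Naïve Bayes tables is therefore
$$\Theta\!\left(\frac{\Delta\ln(1/\delta)\ln t}{\epsilon^2\alpha^2}\right).$$
The proof uses only estimates of $\mathbb E[lx]$. So it also shows that, in this range, (1) is optimal among non-interactive protocols for $\phi=lx$ and the $\ell_\infty$ norm.

### 7.2 Pure v.s. Approximate CLLDP

Theorems 2 and 4(a) give the exponential gap in Example 1. A gap persists when the belief guarantees only half of the maximal entropy.

**Theorem 5.** *Identify $\mathcal X$ with $\mathbb F_2^t$, where $t\ge4$ is even, and let $\omega=2^{-t/2}$. Let the label be uniform, and given $l$ let $x$ be uniform on an unknown affine subspace $A_l$ of dimension $t/2$. To learn $P$ within total variation $0.1$ with probability $0.9$, $O(t^2\ln(1/\delta)/\epsilon^2)$ users suffice if $\delta>0$, while $\Omega(2^{t/4})$ users are necessary if $\delta=0$.*

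*Proof.* The upper bound is Theorem 3 with $\kappa=2$ and $\ln N=O(t^2)$.

For the lower bound, choose both subspaces uniformly at random. The affine group is 2-transitive, so the average of a function $f$ over $A_l$ has mean $\mathbb Ef$ and variance at most $2^{-t/2}\operatorname{Var}f$. Use this for $g_o'$ in (5), and the triangle inequality for $g_o''$. For every pure mechanism,
$$\mathbb E_A\,\mathrm{TV}(\mathcal M(P),\mu)\le\tfrac12\big(7\epsilon2^{-t/4}+56\epsilon2^{-t/2}\big).$$
A hybrid argument along the transcript under $U$ bounds the expected distance between the two transcripts by $O(n2^{-t/4})$. Under $U$, the estimate is independent of the subspaces and gives the support of $P$ expected mass $2^{-t/2}$. It therefore succeeds with probability at most $2^{-t/2}/0.9<0.3$. Hence $n=\Omega(2^{t/4})$. □

### 7.3 CLLDP Protocols v.s. LDP Protocols

We finally bound the advantage over LDP for all tasks with uniform attributes. Let $\mathcal C$ be the convex set of distributions whose attribute marginal is uniform. Their densities relative to $U$ lie in $[0,2]$.

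**Theorem 6.** *Let $4\le\Delta\le t$, $D=\lfloor\Delta/\ln2\rfloor-4$ and $j=\lceil(t+1)/D\rceil=O(t/\Delta)$. Consider an $(\epsilon,\delta)$-CLLDP protocol with $n$ users and $\delta\le(20n)^{-2j}/(16j)$. There is a 1-LDP protocol with $(20n)^{O(j)}$ users that reproduces its transcript within total variation $0.1$ for every $P\in\mathcal C$.*

*Proof.* The idea is to privatize a record, resample it from the posterior, and repeat $j$ times. The resulting kernel is almost bounded, so LDP can evaluate it.

View a mechanism as the operator $(Qf)(o)=\langle g_o,f\rangle$, with adjoint $Q^*h=\mathbb E_\mu[h(o)g_o]$. Both operators preserve positivity, constants and means. The operator $K=Q^*Q$ is positive semidefinite. If $0\le f\le e^\Delta$ and $\mathbb Ef\le1$, then the part of $fU$ on each label is dominated by a source. So (4) and $2e^2\le16$ give
$$\mathbb E_\mu(Qf-16)_+\le8\delta.\tag{8}$$

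For $0\le i\le j$, let $y$ range over the prefixes of a record that have $\min\{iD,t+1\}$ bits. Let $u_y$ be the density of a uniform record with prefix $y$. We construct functions with
$$0\le f_y\le\min\{16,K^iu_y\},\qquad\operatorname{avg}_y\mathbb Ef_y\ge1-8i\delta .$$
For $i=0$, take $f_y=1$. For each extension $y'$ of $y$ at the next level, put
$$\tilde f_{y'}=f_y\cdot\frac{K^iu_{y'}}{K^iu_y},\qquad f_{y'}=Q^*\min\{Q\tilde f_{y'},16\},$$
with $0/0=0$. Since $u_y$ is the average of at most $2^D$ functions $u_{y'}$, the $\tilde f_{y'}$ average to $f_y$. They also satisfy $\tilde f_{y'}\le K^iu_{y'}$ and $\tilde f_{y'}\le16\cdot2^D\le e^\Delta$. Hence $f_{y'}\le\min\{16,K^{i+1}u_{y'}\}$, and by (8) the truncation loses mass at most $8\delta$. This completes the construction.

At level $j$, prefixes are whole records $z$. Put $\psi_z=f_z/16$, which takes values in $[0,1]$. Let $f$ be the difference of the densities of $P,P'\in\mathcal C$, so that $|f|\le2$. Since $(K^jf)(z)=\langle f,K^ju_z\rangle$,
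$$\langle f,K^jf\rangle\le32\operatorname{avg}_z|\langle f,\psi_z\rangle|+32j\delta .$$
Jensen's inequality over the spectrum of $K$ gives $\langle f,Kf\rangle^j\le4^{j-1}\langle f,K^jf\rangle$. Also $\mathrm{TV}(\mathcal M(P),\mathcal M(P'))^2\le\langle f,Kf\rangle/4$. Therefore
$$\mathrm{TV}(\mathcal M(P),\mathcal M(P'))^{2j}\le8\operatorname{avg}_z|\mathbb E_P\psi_z-\mathbb E_{P'}\psi_z|+8j\delta.\tag{9}$$

The simulator keeps a guess $P'\in\mathcal C$, starting from $U$. It draws a query $\psi$ by running the protocol on synthetic data from $P'$, taking the mechanism of a random user, and choosing $\psi_z$ for a uniform $z$. Let $\tau=(20n)^{-2j}/64$.

Suppose the transcripts under $P$ and $P'$ are more than $1/20$ apart. By the hybrid argument, the chosen mechanism separates $P$ from $P'$ by at least $1/(20n)$ in expected total variation. Then (9) and Jensen's inequality give $\mathbb E|\mathbb E_P\psi-\mathbb E_{P'}\psi|\ge4\tau$. So this gap is at least $3\tau$ with probability at least $\tau$.

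In each phase, the simulator draws $C\tau^{-1}\ln(1/\tau)$ queries. It estimates each $\mathbb E_P\psi$ within $\tau$ by randomized response on $C\tau^{-2}\ln(1/\tau)$ fresh users. If no estimate differs from $\mathbb E_{P'}\psi$ by $2\tau$ or more, it outputs a fresh synthetic transcript under $P'$. Otherwise it has a query whose true gap is at least $\tau$, with known sign. It adds $\pm\tau\psi$ to the density of $P'$ accordingly and projects onto $\mathcal C$ in $L^2(U)$.

Each update lowers the squared $L^2$ distance to the density of $P$ by at least $\tau^2$. That distance starts at no more than 1, so $\tau^{-2}+1$ phases suffice. For large $C$, a union bound shows that all draws and estimates behave as described with probability $0.95$. The output is then within total variation $0.1$ overall, and the number of users is $O(\tau^{-5}\ln^2(1/\tau))$. □

The order of the exponent is optimal when $\Delta\ge\ln t$. The basic solution learns a parity of uniform attributes from $O(te^{2\Delta}/\epsilon^2)$ users by Hoeffding's inequality, while LDP requires $2^{\Omega(t)}$ users [2].

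## 8 Related Work

The closest work is [1], from which we take the privacy goal and the adversarial belief. It treats pure privacy and a specific family of mechanisms. Definition 2 is a local instance of Pufferfish [15]. It is closely related to robust LDP [16], which protects a sensitive attribute over a set of distributions.

The Wasserstein mechanism [17] and its Rényi extension [18] calibrate additive noise to a transport distance between conditionals. In the example of Sec. 4.2, that distance is $\sqrt d$. Mechanisms calibrated to the shift of the mean [19], [20] assume that the conditionals are Gaussian or approximately translates of each other. Variance-based calibration is known for the weaker mutual-information guarantee [21]. Theorem 1 gives an $(\epsilon,\delta)$ guarantee from domination and one-dimensional tail bounds alone. To our knowledge, it is the first such bound that is both dimension-free and polynomial in the slack.

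Under LDP, upper and lower bounds for marginals appear in [22], [23]. Bun, Nelson and Stemmer [7] showed that a small $\delta$ gives essentially no benefit in non-interactive LDP. Theorems 2, 4 and 5 show that this equivalence fails exponentially under CLLDP.

Several ingredients come from earlier work. The coupling is van Handel's [8], building on results of Talagrand, Fernique, Liu and Strassen. Hiding functions of a high-entropy input is the theme of entropic security [24]. Hypercontractivity has long been applied to dense sources, for example in [25], and Gaussian $\rho$-noise was studied as a privacy mechanism in [26]. The decoy list and its privacy analysis are due to Kawamoto and Murakami [12]; our addition is the learning guarantee. The averaging step in Theorem 4 follows chi-square contraction arguments [27], and case (c) is in the spirit of tracing attacks [28]. Theorem 6 adapts the powering argument of Arora, Barak and Steurer [13] and the iterative use of distinguishing queries of Feldman [14].

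## 9 Conclusion

When the class conditionals are dominated by public references, approximate CLLDP estimates subgaussian statistics at a cost set by the slack rather than the dimension. For product references, the same holds for low-order marginals and shallow decision trees, up to a logarithm of the dimension. Pure CLLDP cannot match these rates, so the failure probability is essential.

Several questions remain. We do not know how to sample the coupling of Theorem 1 efficiently for a general reference. For $r\ge2$, our non-interactive bounds differ by a factor $\ln^r(1/\delta)$. Our lower bounds do not cover protocols in which a user reports several times.
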